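# EXACT MINIMAX LIMITING LOSSES FOR AUTOMATA IN INFINITE RANDOM ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

An automaton looks for the best of infinitely many strategies. The responses are independent, their means are bounded, and their laws belong to a known class. We give an explicit formula for the smallest limiting excess loss that can be guaranteed. It holds for every regular class, which includes all dominated classes and all classes defined by a bound on one central absolute moment. The value is $1/e$ if it is known only that the means lie in $[0,1]$, and $L/4$ if the mean absolute deviations are at most $L$. When no class is given, one integral inequality characterizes the attainable guarantees in terms of the size of the upper tails. Expanding automata attain all these bounds.

## 1. PROBLEM FORMULATION

Consider strategies $x_1,x_2,\ldots$, each of which produces independent losses with an unknown law $F_i$ and mean $Q(x_i)$. The means are bounded. An automaton applies a strategy $X_n$ at epoch $n$, and its expected loss given the past is $M_n$. Its *limiting excess loss* is

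$$\limsup_n E\{M_n\}-\inf_i Q(x_i), \tag{1}$$

and it is called optimal if (1) is zero.

For finitely many strategies, the existence of the means is enough for optimality [2]. Devroye [1] asked what can be done with infinitely many. His expanding automaton is optimal when the central absolute moments of some order $t>1$ are uniformly bounded. He also defined the corresponding classes for $t\le1$, which his theorems do not cover.

We solve the quantitative form of this problem: given what is known about the $F_i$, how small can (1) be made in all admissible environments at once? Theorem 2 gives a formula, under a separability condition on the class. Some of its values are as follows.

| Knowledge about the response $Y$ to each strategy | Best guarantee for (1) |
|---|---|
| $E\lvert Y-EY\rvert^t\le L$, $t>1$ | $0$, by [1] |
| $E\lvert Y-EY\rvert\le L$ | $L/4$ |
| $E\lvert Y-EY\rvert^t\le L$, $0<t<1$ | $(2L)^{1/t}/2$ |
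| $0\le EY\le1$, and nothing else | $1/e$ |

We also treat costs other than the expected excess. Finally, we determine what a single automaton can guarantee when the size of the upper tails is unknown.

Earlier positive results concern cases in which (1) can be made zero. Rates are known for heavy tails under a moment bound [3] and for infinitely many arms [4]. Hanneke and Wang [5] characterize the uniformly learnable classes of mean functions under noise that is bounded or of bounded variance. Blanchard, Hanneke and Jaillet [6] obtain consistency for countably many actions with integrable nonnegative rewards, that is, with losses bounded above.

On the negative side, rare large values prevent confidence statements about a mean [7] and selection with a prescribed confidence [8]. Semicontinuity governs one-sided inference [9], and topological conditions govern consistent testing [10]. These results do not say how well one can optimize when optimality is out of reach, and we know of no published determination of that quantity.

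Several ideas are borrowed. Sparse trials and the use of birth dates come from [1]. Lemma 3 adapts the locking sequences of Blum and Blum [11]. Separation of mixtures by tests goes back to Kraft and Le Cam [12]; see [13] for a recent treatment of dominated classes. The game behind the constant $1/e$ is the pricing game solved by Bergemann and Schlag [14]. Our contribution is the exact reduction of stochastic optimization to a family of such games, together with their solution.

## 2. A GENERAL SETTING

Let $B\subseteq\mathbb R^m$ be closed and let $G$, the random generator, be a law on $B$. An *environment* $\mathcal E=\{F_x: x\in B\}$ is a family of laws on $\mathbb R$ with finite means that depends measurably on $x$. Write $Q(F)$ for the mean of $F$, put $Q(x)=Q(F_x)$, and let $q_{min}$ be the essential infimum of $Q$ under $G$. Section 1 is the case in which $B$ is countable and $G$ charges every point.

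An *automaton* picks $X_n\in B$ by a measurable, possibly randomized rule based on the past. Given the past and $X_n$, the response has law $F_{X_n}$. The automaton may know $G$ and may visit any point. We put $M_n=E\{Q(X_n)\mid\text{past}\}$.

**Condition C1:** $G$ is not concentrated on a finite set, and only environments with $\sup_x|Q(x)|<\infty$ are considered. The bound may depend on the environment and need not be known.

Let $\mathcal P$ be a nonempty class of laws with finite means. An environment is *from* $\mathcal P$ if all $F_x\in\mathcal P$. A *cost* is a nondecreasing Lipschitz function $\kappa$ on $\mathbb R$. We study

$$\rho_\kappa(\mathcal P)=\inf_{\text{automata}}\ \sup_{\mathcal E\text{ from }\mathcal P}\ \limsup_n E\{\kappa(Q(X_n)-q_{min})\}. \tag{2}$$

For $\kappa(x)=x$ we write $\rho(\mathcal P)$. The environment is held fixed as $n\to\infty$.

**(i) Imitation.** Let $\mathcal P[a,b]=\{P\in\mathcal P: a\le Q(P)\le b\}$. A class $\mathcal H$ *imitates* $F$ if, for every $n$ and $\theta>0$, there is a finitely supported probability $\pi$ on $\mathcal H$ with

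$$\Big|F^n(A)-\int P^n(A)\,\pi(dP)\Big|\le\theta\quad\text{for all Borel }A\subseteq\mathbb R^n. \tag{3}$$

For $F\in\mathcal P$ define

$$Q^*(F)=\sup\{a:\ \mathcal P[a,b]\text{ imitates }F\text{ for some finite }b\}. \tag{4}$$

Thus $Q^*(F)\in[Q(F),\infty]$ measures how bad a strategy can be while its responses look like a sample from $F$. The basic example, from [7], is

$$F_{q,\theta}=(1-\theta)F+\theta\delta_z,\qquad z=Q(F)+\frac{q-Q(F)}{\theta}, \tag{5}$$

where $q\ge Q(F)$ and $\delta_z$ is the unit mass at $z$. This law has mean $q$, and its $n$-fold product is within $n\theta$ of $F^n$ in total variation.

**(ii) Regular classes.** For Borel $\psi:\mathbb R^\nu\to[0,1]$ write $F\psi=\int\psi\,dF^\nu$. We call $\mathcal P$ *regular* if there are Borel functions $\psi_j:\mathbb R^{\nu_j}\to[0,1]$, $j\ge1$, such that for $F,P_1,P_2,\ldots\in\mathcal P$,

$$P_k\psi_j\to F\psi_j\ \text{ for all }j\quad\text{and}\quad Q(P_k)\to q\in\mathbb R\qquad\Longrightarrow\qquad q\le Q^*(F). \tag{6}$$

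Every class dominated by a $\sigma$-finite measure is regular (Lemma 1). So are the classes of [1],

$$\mathcal P_t(L)=\Big\{F:\int|y-Q(F)|^t\,dF(y)\le L\Big\},\qquad t>0,\ L>0,$$

by Lemma 2.

**(iii) Ladders.** A *ladder* consists of real numbers $u_0>u_1>\cdots>u_k$ and $a_1,\ldots,a_k\ge u_0$, where $k\ge0$. It defines a matrix with rows $i$ and columns $r$ in $\{0,\ldots,k\}$:

$$\ell(i,r)=\begin{cases}u_i-u_r,& i\le r,\\ a_i-u_r,& i>r.\end{cases} \tag{7}$$

One should picture successive strategies with improving apparent means $u_i$. Those up to $r$ are what they seem. The later ones are imitations with true means $a_i$.

Let $I$ be the closure of $\{Q(F):F\in\mathcal P\}$. The ladder *belongs to* $\mathcal P$ if $u_0\in I$ and there are $F_1,\ldots,F_k\in\mathcal P$ with $Q(F_i)=u_i$ and $Q^*(F_i)\ge a_i$. Put

$$V_\kappa(\mathcal P)=\sup_{\text{ladders of }\mathcal P}\ \min_p\ \max_r\ \sum_i p_i\,\kappa(\ell(i,r)), \tag{8}$$

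where $p$ ranges over probability vectors.

**(iv) Tail defect.** When no class is given, we measure an environment by

$$T(\mathcal E)=\lim_{K\to\infty}\ \sup_{x\in B}\int(y-K)^+\,dF_x(y). \tag{9}$$

Under C1, this is zero if $\mathcal E$ is from $\mathcal P_t(L)$ with $t>1$, and at most $L/2$ if $t=1$.

## 3. DESCRIPTION OF THE AUTOMATA

We describe two procedures. A1 is given a regular class $\mathcal P$ and a cost $\kappa$. A2 is given a nondecreasing function $h:(0,1)\to[0,\infty)$. Let $b_N=N^3\max_{j\le N}\nu_j$ for A1 and $b_N=N^5$ for A2.

**(i)** The memory grows in stages $N=1,2,\ldots$. At the start of stage $N$, an independent point $W_N$ is drawn from $G$. Epoch $n$ is a *trial* with probability $1/n$, independently of the past. A trial is spent on the oldest of $W_1,\ldots,W_N$ that has had fewer than $b_N$ trials. The stage ends when all of them have had $b_N$.

**(ii)** The other epochs use a selection rule computed from the trials at the end of the last completed stage, say $N$. If there is no such stage, or no point is eligible, $W_1$ is used. Steps (iii)–(v) give the rule for A1, and step (vi) gives it for A2.

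**(iii)** Let $\bar Y_i$ be the average of the trial responses of $W_i$. For $i,j\le N$, let $\hat\psi_{ij}$ be the average of $\psi_j$ over $N^3$ disjoint blocks of these responses. With $\sup\emptyset=-\infty$, put

$$U_i=\bar Y_i\vee\sup\{Q(P):P\in\mathcal P,\ Q(P)\le i,\ |P\psi_j-\hat\psi_{ij}|<1/N\text{ for all }j\le N\}. \tag{10}$$

The supremum is lower semicontinuous in the $\hat\psi_{ij}$, and so is measurable.

**(iv)** Fix in advance a sequence that is dense in

$$\Gamma=\{(Q(F),a):F\in\mathcal P,\ a\in I,\ Q(F)\le a\le Q^*(F)\}.$$

Let $d_i$ be the distance from $(\bar Y_i,U_i)$ to $\Gamma$ in the maximum norm. The point $W_i$ is *eligible* if $d_i\le1/i$. It then receives the first pair $(u^{(i)},a^{(i)})$ of the sequence whose distance from $(\bar Y_i,U_i)$ is less than $d_i+1/N$.

**(v)** Let $i_0$ be the first eligible index that minimizes $a^{(i)}$, and put $u_0=a^{(i_0)}$. Go through all eligible points in order of birth. Keep a point if its $u^{(i)}$ is strictly below $u_0$ and below that of every point kept earlier. If $i_1<\cdots<i_k$ are kept, put $u_j=u^{(i_j)}$ and $a_j=a^{(i_j)}$ for $j\ge1$. This ladder belongs to $\mathcal P$. Take a minimizing vector $p$ in (8) for this ladder, and apply $W_{i_j}$ with probability $p_j$.

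**(vi)** For A2, clip the trial responses to $[-N,N]$ and let $\tilde Y_i$ be their averages. Draw a fresh $Z$ uniformly from $(0,1)$ and apply the oldest $W_i$ for which

$$\tilde Y_i\le\min_{j\le N}\tilde Y_j+h(Z). \tag{11}$$

Thus A2 sets a random aspiration level and meets it with the most senior point available.

## 4. LIMITING PERFORMANCE OF THE PROCEDURES

The first theorem reduces the optimization problem to finite games. We write WP1 for "with probability one".

**Theorem 1:** Let C1 hold and let $\kappa$ be a cost. For every class, $\rho_\kappa(\mathcal P)\ge V_\kappa(\mathcal P)$. If $\mathcal P$ is regular, equality holds, and in every environment from $\mathcal P$ the procedure A1 satisfies

$$\limsup_n E\{\kappa(Q(X_n)-q_{min})\mid\text{past}\}\le V_\kappa(\mathcal P)\quad\text{WP1}. \tag{12}$$

For the expected excess, the games can be solved. For $s\le c$ let

$$H(c,s)=\sup\Big\{\frac{Q^*(F)-c}{Q^*(F)-Q(F)}:\ F\in\mathcal P,\ Q(F)\le s,\ Q^*(F)>c\Big\}.$$

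Here the ratio is $1$ when $Q^*(F)=\infty$, and an empty supremum is $0$.

**Theorem 2:** If C1 holds and $\mathcal P$ is regular, then

$$\rho(\mathcal P)=\sup_{c\in I}\int_{-\infty}^{c}H(c,s)\,ds. \tag{13}$$

As an example, let $\mathcal P$ consist of all laws with mean in $[0,1]$. By (5), $Q^*\equiv1$, so the class is regular. For $0\le s\le c<1$ we have $H(c,s)=(1-c)/(1-s)$, and therefore

$$\rho(\mathcal P)=\max_{0\le c<1}\,(1-c)\log\frac1{1-c}=\frac1e.$$

The same calculation applies if each law must also be finitely supported on $[0,\infty)$. Finite moments of all orders therefore do not help if they are not uniformly bounded.

When the class is invariant under translations, the whole distribution of the excess has a minimax form, and it is uniform.

**Theorem 3:** Let C1 hold. Let $\mathcal P$ be regular and invariant under translations, with $D=\sup_{F\in\mathcal P}(Q^*(F)-Q(F))<\infty$. Then, for every cost,

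$$\rho_\kappa(\mathcal P)=\int_0^1\kappa(Dp)\,dp, \tag{14}$$

and one automaton attains (14) for all costs. In particular $\rho(\mathcal P)=D/2$. If $D>0$ and $0\le x\le D$, the best guarantee for $\limsup_nP\{Q(X_n)>q_{min}+x\}$ is $1-x/D$. For $\mathcal P_t(L)$,

$$D=\begin{cases}0,&t>1,\\ L/2,&t=1,\\ (2L)^{1/t},&0<t<1.\end{cases} \tag{15}$$

We now drop all prior knowledge of the noise. Let $g:[0,\infty)\to[0,\infty]$ be nondecreasing, with $g(0)<\infty$. Call $g$ *attainable* if a single automaton satisfies

$$\limsup_nE\{M_n\}\le q_{min}+g(T(\mathcal E))$$

in every environment with bounded $Q$ and $T(\mathcal E)<\infty$. Put $g^*(p)=\sup_{T\ge0}\,(pT-g(T))$.

**Theorem 4:** Under C1, $g$ is attainable if and only if

$$\int_0^1g^*(p)\,dp\le0. \tag{16}$$

In that case A2 with $h=g^*+g(0)$ satisfies $\limsup_nM_n\le q_{min}+g(T(\mathcal E))$ WP1 in all these environments.

For instance, $g(T)=T$ is attainable. It cannot be lowered anywhere, because $g(0)=0$ implies $g^*\ge0$, and (16) then forces $g^*=0$ on $[0,1)$. More generally, suppose that an excess $a\le T_0/2$ is accepted when $T(\mathcal E)=0$. By (16), the best simultaneous guarantee for $T(\mathcal E)\le T_0$ is

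$$T_0+a-\sqrt{2aT_0}.$$

This falls from $T_0$ to $T_0/2$ as $a$ grows from $0$ to $T_0/2$. Insisting on optimality whenever $T(\mathcal E)=0$ exactly doubles the worst limiting excess.

The lower bounds in all four theorems also hold for a basepoint recommended after $n$ responses, and for the cost averaged over the first $n$ epochs. Hence (13) is also the minimax limiting value of the expected cumulative regret divided by $n$. The proofs are in the Appendix.

## 5. CONCLUSION

For a regular class and bounded means, the best limiting performance depends only on the pairs $(Q(F),Q^*(F))$. It is achieved by an automaton that takes all its new points from the random generator. Birth dates matter because any fixed point eventually reveals its mean, while a recent point may not have done so yet. The automaton cannot tell where the reliable part of its memory ends, and the column $r$ in (7) represents this uncertainty.

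We have not shown that regularity can be removed from the upper bound in Theorem 1. We make no claim about rates of convergence, or about the work needed to evaluate (10) for a general class.

## 6. APPENDIX

We use Hoeffding's inequality [15]: the average of $b$ independent variables with values in an interval of length $w$ differs from its mean by $\varepsilon$ or more with probability at most $2\exp(-2b\varepsilon^2/w^2)$.

**Lemma 1:** A class dominated by a $\sigma$-finite measure $\lambda$ is regular.

**Proof:** Fix rationals $a<b$ with $\mathcal P[a,b]\ne\emptyset$. Suppose $F\in\mathcal P$ is not imitated by $\mathcal P[a,b]$. Then, for some $n$, the density of $F^n$ lies outside the closed convex hull in $L^1(\lambda^n)$ of the densities of $P^n$, $P\in\mathcal P[a,b]$. The Hahn–Banach theorem and a rescaling give a Borel $\psi:\mathbb R^n\to[0,1]$ with

$$F\psi>\sup\{P\psi:P\in\mathcal P[a,b]\}. \tag{17}$$

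For fixed $\psi$, the set of $F$ satisfying (17) is open in total variation. Since $L^1(\lambda)$ is separable, countably many $\psi$ serve for all such $F$. Collect these functions over all rational $a<b$, and add a constant function. If (6) failed for this collection, rationals with $Q^*(F)<a<q<b$ would contradict (17). Q E D

**Lemma 2:** The class $\mathcal P_t(L)$ is regular, and $\sup_F(Q^*(F)-Q(F))$ is given by (15).

**Proof:** Take continuous $\psi_j:\mathbb R\to[0,1]$ that determine weak convergence, such as the linear ramps with rational end points. Call $q\in\mathbb R$ a *limit mean* of $F\in\mathcal P_t(L)$ if there are $P_k\in\mathcal P_t(L)$ with $P_k\to F$ weakly and $Q(P_k)\to q$.

Suppose that $\mathcal P[a,b]$ imitates $F$. Then it contains a sequence converging weakly to $F$. Otherwise there would be $J$ and $\varepsilon>0$ with $\max_{j\le J}|P\psi_j-F\psi_j|\ge\varepsilon$ throughout $\mathcal P[a,b]$. The event that the first $J$ empirical averages are all within $\varepsilon/2$ of the $F\psi_j$ would then violate (3) for large $n$. So $Q^*(F)$ is at most the supremum of the limit means of $F$.

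Let $q$ be a limit mean of $F$, and let $Y$ have law $F$. If $t>1$, uniform integrability gives $q=Q(F)$, which settles this case. If $t=1$, the positive and negative parts of a centered variable have equal expectations. Fatou's lemma therefore gives

$$E(q-Y)^+\le L/2\quad(t=1),\qquad\qquad E|Y-q|^t\le L\quad(t<1). \tag{18}$$

In the first case $q-Q(F)\le L/2$. In the second, subadditivity of $|\cdot|^t$ gives $|q-Q(F)|^t\le2L$.

Conversely, let $q>Q(F)$ satisfy (18). If $t=1$, then $F_{q,\theta}\in\mathcal P_1(L)$, since the added atom lies above $q$. If $t<1$, then $\theta|z-q|^t\to0$ in (5) as $\theta\to0$. So for every $\eta\in(0,1)$, the law $(1-\eta)F_{q,\theta}+\eta\delta_q$ lies in $\mathcal P_t(L)$ for small $\theta$. In both cases, members of the class with mean $q$ approach $F$ in total variation. Hence $q\le Q^*(F)$, which proves regularity.

It remains to show that the bounds are sharp. For $t=1$, take $F=\delta_0$ and $q=L/2$. For $t<1$, take any $0<q<(2L)^{1/t}$ and

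$$F=(1-\theta)\frac{\delta_0+\delta_q}{2}+\theta\,\delta_{-(1-\theta)q/(2\theta)}.$$

This law has mean zero. Both $E|Y|^t$ and $E|Y-q|^t$ tend to $q^t/2<L$ as $\theta\to0$. So for small $\theta$ it belongs to the class and satisfies (18). Q E D

For the lower bounds, partition $B$ into Borel cells $C_1,C_2,\ldots$ of positive $G$-measure. This is possible by C1. A sequence $e=P_1P_2\cdots$ of laws with bounded means defines the environment $F_x=P_j$ for $x\in C_j$, which has $q_{min}=\inf_jQ(P_j)$. For a finite word $\sigma$ of laws and a class $\mathcal A$, let $\sigma\mathcal A^\infty$ denote the sequences that begin with $\sigma$ and continue in $\mathcal A$.

Fix an automaton, and let $\xi_n$ be a point that it selects after at most $n$ responses. This may be $X_n$, a basepoint, or one of $X_1,\ldots,X_n$ chosen uniformly at random.

**Lemma 3:** Let $\mathcal A$ be a nonempty class with bounded means, let $f$ be continuous, and let $z\in\mathbb R$. Suppose that $\limsup_nE_ef(Q(\xi_n))<z$ for all $e\in\sigma\mathcal A^\infty$. Then there are a finite word $\tau$ over $\mathcal A$ and an integer $n_0$ such that

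$$E_ef(Q(\xi_n))\le z\quad\text{for all }e\in\sigma\tau\mathcal A^\infty\text{ and all }n\ge n_0.$$

**Proof:** The values $|f(Q(x))|$ have a common bound $C$ over $\sigma\mathcal A^\infty$. Let $J_n$ be the largest index of a cell containing one of $X_1,\ldots,X_n,\xi_n$. If $e$ and $e'$ agree in their first $j$ places, the two runs can be coupled so as to agree on $\{J_n\le j\}$. Therefore

$$|E_ef(Q(\xi_n))-E_{e'}f(Q(\xi_n))|\le2C\,P_e\{J_n>j\},$$

and the right side tends to zero as $j\to\infty$.

Suppose the conclusion is false. Then, for every $\tau$ and $n_0$, some $e\in\sigma\tau\mathcal A^\infty$ has expectation above $z$ at some $n\ge n_0$. By the last display, so does every continuation in $\mathcal A$ of a long enough prefix of $e$. Repeat this step with longer prefixes and larger $n_0$. The prefixes define a sequence in $\sigma\mathcal A^\infty$ whose expectation exceeds $z$ infinitely often, a contradiction. Q E D

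**Proof of Theorem 1:** Let $\Lambda$ be a Lipschitz constant for $\kappa$.

*Lower bound.* Suppose that $\limsup_nE\kappa(Q(\xi_n)-q_{min})<z<\infty$ in every environment from $\mathcal P$. Take a ladder of $\mathcal P$, with laws $F_1,\ldots,F_k$, and let $\eta>0$. Choose $F_0\in\mathcal P$ with $|Q(F_0)-u_0|\le\eta$. Choose $b\ge u_0+\eta$ so large that $\mathcal P[a_i-\eta,b]$ imitates $F_i$ for each $i\ge1$. The class $\mathcal A=\mathcal P[u_0-\eta,b]$ contains $F_0$ and all these imitating classes.

Let $\sigma_{-1}$ be the empty word. For $r=0,\ldots,k$ in turn, every environment in $\sigma_{r-1}F_r\mathcal A^\infty$ has $q_{min}\le u_r+\eta$. Lemma 3 therefore gives a word $\sigma_r=\sigma_{r-1}F_r\tau_r$, with $\tau_r$ over $\mathcal A$, and an integer $n_r$ such that

$$E_e\,\kappa(Q(\xi_n)-u_r-\eta)\le z\qquad(e\in\sigma_r\mathcal A^\infty,\ n\ge n_r). \tag{19}$$

Fix $n=\max_rn_r$ and run the automaton in $\sigma_kF_0F_0\cdots$. For $i\ge1$, give label $i$ to the cell at which $F_i$ was inserted. Give label $0$ to all other cells; their laws lie in $\mathcal A$. Let $p_i$ be the probability that the cell of $\xi_n$ has label $i$.

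Now fix $r$. For each $i>r$, independently, replace the inserted $F_i$ by a random member of $\mathcal P[a_i-\eta,b]$ drawn as in (3). The responses in a cell can be read from a single stream, of which at most $n$ terms are used. So the label probabilities, averaged over the replacements, differ from the $p_i$ by at most $k\theta$.

Every resulting environment lies in $\sigma_r\mathcal A^\infty$. In each of them, $Q-u_r\ge\ell(i,r)-\eta$ on the cells with label $i$. Averaging (19) over the replacements and letting $\theta\to0$ gives

$$\sum_ip_i\,\kappa(\ell(i,r))\le z+2\Lambda\eta.$$

The vector $p$ does not depend on $r$. Since $\eta$ and the ladder were arbitrary, $V_\kappa(\mathcal P)\le z$.

*Upper bound.* Run A1 in an environment from $\mathcal P$, and write $Q_i=Q(W_i)$. WP1 every stage ends and $\inf_iQ_i=q_{min}$. Given the points, the trial responses of each $W_i$ are independent with law $F_{W_i}$. So WP1 $\bar Y_i\to Q_i$ for every $i$ as $N\to\infty$. Since $\sum_N2N^2e^{-2N}<\infty$, Hoeffding's inequality and the Borel–Cantelli lemma show that WP1, for all large $N$,

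$$|\hat\psi_{ij}-F_{W_i}\psi_j|<1/N\qquad(i,j\le N). \tag{20}$$

We argue on these events.

Fix $i$. The numbers $U_i$ stay bounded as $N\to\infty$, and any limit point $q$ is at least $Q_i$. If $q>Q_i$, then (10) and (20) provide laws in $\mathcal P$ whose means tend to $q$ and whose $\psi_j$-integrals tend to those of $F_{W_i}$. Hence $q\in I$, and $q\le Q^*(F_{W_i})$ by (6). In either case $(Q_i,q)\in\Gamma$, so $d_i\to0$.

It follows that each fixed point is eventually eligible. Since eligible points have $d_i\le1/i$, the largest $d_i$ among eligible points also tends to zero.

Let $\varepsilon>0$. Choose an integer $R\ge\sup_xQ(x)$ with $\min_{i\le R}Q_i\le q_{min}+\varepsilon$. For $i>R$, (20) shows that the true law is admitted in (10), so $U_i\ge Q_i$. Consequently, for all large $N$,

$$|u^{(i)}-Q_i|\le\varepsilon\quad(i\le R),\qquad\qquad Q_i\le a^{(i)}+\varepsilon\quad(\text{all eligible }i).$$

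For $i\le R$, the second inequality follows from the first because $a^{(i)}\ge u^{(i)}$.

Let $r$ be the number of indices among $i_1,\ldots,i_k$ that are at most $R$. Then $u_r\le\min_{i\le R}u^{(i)}\le q_{min}+2\varepsilon$. Also $Q_{i_j}\le u_j+\varepsilon$ for $0\le j\le r$, and $Q_{i_j}\le a_j+\varepsilon$ for $j>r$. Thus $Q_{i_j}-q_{min}\le\ell(j,r)+3\varepsilon$ for every $j$, and

$$\sum_jp_j\,\kappa(Q_{i_j}-q_{min})\le V_\kappa(\mathcal P)+3\Lambda\varepsilon.$$

The probability of a trial tends to zero and $Q$ is bounded, so (12) follows. Fatou's lemma for bounded variables then gives $\rho_\kappa\le V_\kappa$. Q E D

**Proof of Theorem 2:** Put $v(c)=\int_{-\infty}^cH(c,s)\,ds$. By Theorem 1 it suffices to evaluate (8) for $\kappa(x)=x$.

*Upper bound.* Take a ladder of $\mathcal P$. By the minimax theorem for matrices, there is a random column $R$ such that the value of its game is $\min_iE\,\ell(i,R)$. Put $w_i=P\{R\ge i\}$ and

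$$c=\min\Big(u_0,\ \min_{i\ge1}\,[w_iu_i+(1-w_i)a_i]\Big).$$

The value equals $c-Eu_R$.

Let $s<c$. The event $\{u_R\le s\}$ is either empty or equal to $\{R\ge i\}$, where $i\ge1$ is the first index with $u_i\le s$. By the definition of $c$, we have $w_i\le(a_i-c)/(a_i-u_i)$. This ratio increases with $a_i$, and $c\le a_i\le Q^*(F_i)$. Hence

$$P\{u_R\le s\}\le H(c,s)\qquad(s<c). \tag{21}$$

So the value is at most $E(c-u_R)^+\le v(c)$. This is enough if $c\in I$.

If $c\notin I$, then, since $u_k\le c\le u_0$, it lies in a component $(\alpha,\beta)$ of $\mathbb R\setminus I$ with $\alpha,\beta\in I$. For $y\in[\alpha,\beta]$ define

$$\phi(y)=y-\beta+\int_{-\infty}^{\alpha}H(y,s)\,ds+(\beta-\alpha)H(y,\alpha).$$

For $s\le\alpha$, the function $H(\cdot,s)$ is a supremum of convex functions on this interval. Thus $\phi$ is convex, with the value $+\infty$ allowed. Because $u_R\notin(\alpha,\beta)$, (21) gives

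$$c-Eu_R\le c-\beta+E(\beta-u_R)^+\le\phi(c)\le\max(\phi(\alpha),\phi(\beta)).$$

Finally, $\phi(\alpha)\le v(\alpha)$ because $H\le1$, and $\phi(\beta)\le v(\beta)$ because $H$ is nondecreasing in $s$.

*Lower bound.* Fix $c\in I$ and a grid $c=s_0>s_1>\cdots>s_J$. For each $j\ge1$ with $H(c,s_j)>0$, choose $F\in\mathcal P$ with $Q(F)\le s_j$, and a finite $a\in(c,Q^*(F)]$, so that $w=(a-c)/(a-Q(F))$ is as close to $H(c,s_j)$ as desired.

From the pairs $(Q(F),w)$, remove repetitions. Then remove every pair for which another pair has a mean no larger and a weight $w$ no smaller. The rest can be numbered so that

$$c=u_0>u_1>\cdots>u_k,\qquad 1=w_0>w_1>\cdots>w_k>0.$$

With the corresponding $a_i$, they form a ladder of $\mathcal P$. Let $R$ be a random column with $P\{R\ge i\}=w_i$. Since $w_iu_i+(1-w_i)a_i=c$, every row has expected payoff

$$c-Eu_R=\int_{-\infty}^cP\{u_R\le s\}\,ds.$$

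For $s\ge s_j$, the integrand is at least the weight originally chosen for $s_j$. Therefore (8) is at least $\sum_j(s_{j-1}-s_j)H(c,s_j)$. By monotonicity in $s$, the supremum of these sums over all grids is $v(c)$. Q E D

**Proof of Theorem 3:** In any ladder of $\mathcal P$ we have $a_i\le u_i+D$, and hence $u_0\le u_k+D$. Draw $S$ uniformly from $[0,D]$ and choose the first row $i$ with $u_i\le u_k+S$.

For a column $r$, put $d=u_r-u_k\in[0,D]$. If $S\ge d$, then $i\le r$ and $\ell(i,r)\le S-d$. If $S<d$, then $\ell(i,r)\le S-d+D$. So $\ell(i,r)$ is at most $S-d+D\chi_{\{S<d\}}$, where $\chi$ denotes an indicator. This variable is again uniform on $[0,D]$.

This choice of row does not depend on $\kappa$. With it in step (v), the proof of (12) gives the upper bound in (14) for all costs at once.

If $D=0$, every ladder has $k=0$, and (14) follows. Otherwise let $0<D'<D$. Translating a law adds the same constant to $Q$ and $Q^*$. So for every $k\ge1$,

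$$u_i=-iD'/k\quad(0\le i<k),\qquad a_i=u_i+D'\quad(1\le i<k)$$

is a ladder of $\mathcal P$. Its matrix is $\ell(i,r)=((r-i)\bmod k)\,D'/k$. Against a uniformly distributed column, every row costs $k^{-1}\sum_{j=0}^{k-1}\kappa(jD'/k)$. Let $k\to\infty$ and $D'\to D$, and apply Theorem 1.

The statement about probabilities follows by approximating the indicator of $(x,\infty)$ from above and below by costs. Formula (15) is Lemma 2. Q E D

**Proof of Theorem 4:** The function $g^*$ is nondecreasing, and $g^*(0)=-g(0)$.

*Sufficiency.* Under (16), $h=g^*+g(0)$ is nonnegative, nondecreasing, finite and integrable on $(0,1)$. Run A2, and put $T=T(\mathcal E)$ and $Q_i=Q(W_i)$. As before, WP1 every stage ends and $\inf_iQ_i=q_{min}$.

Since $\sum_N2Ne^{-N/2}<\infty$, WP1 for all large $N$ every $\tilde Y_i$, $i\le N$, is within $1/N$ of the mean of a clipped response of $W_i$. That mean is at least $Q_i-\int(y-N)^+dF_{W_i}$, and it tends to $Q_i$ for fixed $i$.

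Let $\varepsilon>0$ and choose $R$ with $Q_R\le q_{min}+\varepsilon$. For all large $N$,

$$|\tilde Y_i-Q_i|\le\varepsilon\quad(i\le R),\qquad\qquad Q_i\le\tilde Y_i+T+\varepsilon\quad(i\le N).$$

Put $d=\tilde Y_R-\min_j\tilde Y_j\ge0$. If $h(Z)\ge d$, the index $i$ chosen by (11) is at most $R$. In all cases, therefore,

$$Q_i-q_{min}\le h(Z)-d+T\chi_{\{h(Z)<d\}}+3\varepsilon. \tag{22}$$

Let $p=P\{h(Z)<d\}$, with the data held fixed. We claim that $pT-d\le g(T)-g(0)$. This is clear if $p=0$. If $p>0$, then every $p'\in(0,p)$ satisfies $d>h(p')\ge p'T-g(T)+g(0)$, and we let $p'\to p$.

The average of (22) over $Z$ is thus at most $\int_0^1g^*+g(T)+3\varepsilon\le g(T)+3\varepsilon$. The trials are negligible as before. This gives the bound on $\limsup_nM_n$, and Fatou's lemma gives the bound on $\limsup_nE\{M_n\}$.

*Necessity.* Let an automaton attain $g$. Fix $\varepsilon>0$ and numbers $T_0\ge\cdots\ge T_{k-1}\ge0$ at which $g$ is finite. Put

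$$u_i=-\frac1k\sum_{r<i}T_r\qquad(0\le i\le k).$$

Let $\mathcal A_r$ consist of the laws that, for some $i\in\{r+1,\ldots,k\}$, are concentrated on $[u_i,\infty)$ and have mean $u_i+T_r$. Such a law satisfies $\int(y-K)^+dF\le T_r$ for $K\ge0$.

Finitely many laws do not affect (9). So for any finite word $\sigma$, the environments in $\sigma\delta_{u_r}\mathcal A_r^\infty$ have $T(\mathcal E)\le T_r$ and $q_{min}\le u_r$. Starting from the empty word, apply Lemma 3 for $r=0,\ldots,k-1$. We obtain words $\sigma_r=\sigma_{r-1}\delta_{u_r}\tau_r$, with $\tau_r$ over $\mathcal A_r$, and one epoch $n$ such that

$$E_eQ(\xi_n)\le u_r+g(T_r)+\varepsilon\qquad(0\le r<k,\ e\in\sigma_r\mathcal A_r^\infty). \tag{23}$$

Run the automaton in $\sigma_{k-1}\delta_{u_k}\delta_{u_k}\cdots$. Give label $i$ to the cell of each inserted $\delta_{u_i}$, including $i=k$. Give the cell of each letter of $\tau_r$ a label $i>r$ that witnesses its membership in $\mathcal A_r$. Let $p_i$ be the probability that the cell of $\xi_n$ has label $i$.

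Fix $r$. Every law that comes after $\sigma_r$ has a label $i>r$, is concentrated on $[u_i,\infty)$, and has mean at most $u_i+T_r$. Raise its mean to $u_i+T_r$ by (5). The new sequence lies in $\sigma_r\mathcal A_r^\infty$, and the law of $\xi_n$ changes by at most $n\theta$ in total variation.

In the new environment, every cell with label $i$ has mean at least $u_i+T_r\chi_{\{i>r\}}$. For the letters of $\tau_{r'}$ with $r'\le r$, this uses $T_{r'}\ge T_r$. Letting $\theta\to0$ in (23) gives

$$\sum_ip_i\,(u_i+T_r\chi_{\{i>r\}})\le u_r+g(T_r)+\varepsilon.$$

Sum over $r=0,\ldots,k-1$. The left side sums to zero, by the choice of the $u_i$. As $\varepsilon$ is arbitrary,

$$\sum_{r=0}^{k-1}\Big(\frac{k-1-r}{k}\,T_r-g(T_r)\Big)\le0.$$

This also holds without the ordering of the $T_r$, since sorting them decreasingly can only increase the sum. Maximizing each term separately gives $\sum_{j=0}^{k-1}g^*(j/k)\le0$. Divide by $k$ and let $k\to\infty$ through the powers of two. Monotone convergence yields (16). Q E D
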